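\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\vep}{\varepsilon}
\newcommand{\one}{\bm{1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}

\title[Kissing Numbers and Nearest Neighbor Tests]{The Kissing Number and the Limits of Nearest Neighbor Tests for Conditional Mean Independence}
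\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nearest neighbor graphs give a fast test of conditional mean independence, because a studentized graph statistic is asymptotically standard normal under the null hypothesis. Chatterjee, Niu, and Bhattacharya proved this for a fixed dimension $d$ and a fixed number of neighbors $K$. In this paper, we determine how far their theorem extends in $d$ and $K$. We consider all covariate laws without distance ties, and scalar responses with conditional variance bounded below and conditional eighth moment bounded above. Once $d$ and $n/K$ exceed an absolute constant, the worst-case Kolmogorov distance to the normal law has exact order $\min\{1,\tau_d\sqrt{K/n}\}$, where $\tau_d$ is the strict kissing number of $\R^d$. The lower bound uses a binary response independent of the covariates, and it holds for every choice of studentization. For $K=o(n)$, the normal limit therefore holds uniformly if and only if $K\tau_d^2=o(n)$. Otherwise the worst-case size of the test, maximized also over the moment bound, is one. Centering the responses moves the threshold for normality to exactly $K\tau_d=o(n)$.
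\end{abstract}

\maketitle

\section{Introduction}

A first question in regression is whether the covariates $X\in\R^d$ have any effect on the mean of the response $Y$. Given i.i.d.\ observations $(X_1,Y_1),\ldots,(X_n,Y_n)$, this amounts to testing
\begin{align}\label{eq:H0}
H_0:\ \E[Y\mid X]=\E[Y]\ \text{ almost surely}.
\end{align}
Tests based on the martingale difference divergence \cite{mdd} are usually calibrated by resampling. Following the graph-based approach to measuring dependence \cite{ac,dgs}, Chatterjee, Niu, and Bhattacharya \cite{cnb} proposed a statistic that averages products of responses over the edges of the $K$-nearest neighbor ($K$-NN) graph of the covariates. Under $H_0$ it is unbiased, whatever the dimension, and its studentized version converges to $N(0,1)$ for every fixed $d$ and $K$ \cite[Theorem 4.1]{cnb}. Thus the test needs no resampling and no sample splitting.

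Since there is no bias, one may hope that the normal calibration survives in high dimension. The obstacle is that nearest neighbor graphs can have \emph{hubs}, that is, vertices of very large in-degree \cite{nrt,hubs}. The largest possible in-degree is controlled by the kissing number of $\R^d$ \cite{mttv}, which is exponential in $d$. Powers of this number, or of a related cone covering number, enter normal approximation bounds for nearest neighbor statistics \cite{chatterjee08,haochen,cnb}. Such bounds leave open whether an i.i.d.\ sample can realize the extremal geometry in a way that affects the null law, and if so, which power is the right one.

In this paper, we answer both questions for the statistic of \cite{cnb}. We prove upper and lower bounds for the error of the normal approximation that match simultaneously in $n$, $d$, and $K$.

\subsection{Summary of Results}

Let $\tau_d$ be the \emph{strict kissing number}: the largest number of unit vectors in $\R^d$ with all pairwise angles greater than $60^\circ$. We work with scalar responses. The null class allows any covariate law without distance ties, and any noise with conditional variance bounded below and conditional eighth moment bounded above (Assumption \ref{as:class}). Our results are the following.

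\begin{itemize}
\item The Kolmogorov distance between the studentized statistic and $N(0,1)$ is $O(\tau_d\sqrt{K/n})$, with a constant that depends only on the moment bound (Theorem \ref{thm:upper}).

\item When $d$ and $n/K$ exceed an absolute constant, this cannot be improved. We construct a covariate law for which, with an independent binary response, the statistic is nonpositive with probability at least $\frac12+c\min\{1,\tau_d\sqrt{K/n}\}$ (Theorem \ref{thm:lower}). As the bound concerns the sign of the statistic, no other variance estimator can do better.

\item For $K=o(n)$, the null limit is uniformly normal if and only if $K\tau_d^2=o(n)$ (Corollary \ref{cor:rate}). The worst-case asymptotic size, maximized over the moment bound, is the nominal level under this condition and is one otherwise (Theorem \ref{thm:size}). The transition occurs between $d=1.24\log_2(n/K)$ and $d=2.42\log_2(n/K)$.

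\item Suppose the sample mean is first subtracted from the responses. For $K=o(n)$, the necessary and sufficient condition for uniform normality then becomes $K\tau_d=o(n)$ (Theorem \ref{thm:centered}).
\end{itemize}

The unfavorable laws depend on $n$, so the lower bounds do not conflict with the fixed-distribution theorem of \cite{cnb}. That theorem also covers vector responses and needs only an unconditional moment; we do not treat that generality. All proofs are in the Appendix.

\section{The Test Statistic and the In-Degrees of the Graph}

\subsection{The Statistic and the Null Class}

Let $1\le K<n$, and let $|\cdot|$ be the Euclidean norm. Write $u\to v$, and set $A_{uv}=1$, if $X_v$ is one of the $K$ nearest neighbors of $X_u$ in $\sX_n=\{X_1,\ldots,X_n\}$. Otherwise set $A_{uv}=0$. Let $\bar d_u=\sum_vA_{vu}$ be the in-degree of $u$, and for $u\ne v$ put
\[
h_u=\frac{\bar d_u}{K}-1,\qquad a_{uv}=\frac{A_{uv}+A_{vu}}{K},\qquad \tilde a_{uv}=a_{uv}-\frac{2}{n-1}.
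\]
The matrices $a$ and $\tilde a$ have zero diagonal. In this notation, the statistic and the variance estimator of \cite{cnb} are
\begin{align}
T_n&=\frac1n\sum_{u<v}\tilde a_{uv}Y_uY_v,\nonumber\\
\hat\sigma_n^2&=\frac1n\sum_{u<v}a_{uv}^2(Y_u-\bar Y)^2(Y_v-\bar Y)^2+\frac{\bar Y^2}{n}\sum_uh_u^2(Y_u-\bar Y)^2.\label{eq:sigmahat}
\end{align}
Let $S_n=\sqrt nT_n/\hat\sigma_n$, with $S_n=0$ if $\hat\sigma_n=0$. The test rejects $H_0$ when $|S_n|>z_{\alpha/2}$, the upper $\alpha/2$ quantile of $N(0,1)$. For a random variable $S$ we write $\cK(S)=\sup_z|\P(S\le z)-\Phi(z)|$.

\begin{assumption}\label{as:class}
For a constant $B\ge3$, the pair $(X,Y)\in\R^d\times\R$ satisfies the following:
\begin{enumerate}
\item For $P_X$-almost every $x$, the law of $|X-x|$ has no atoms.
\item $\E[Y\mid X]=\mu$ almost surely, where $\mu=\E[Y]$.
\item $\Var[Y\mid X]\ge1$ and $\E[Y^8\mid X]\le B^8$ almost surely.
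\end{enumerate}
\end{assumption}

We denote this class of laws by $\cP_d(B)$. Condition (1) rules out ties. The value $1$ in (3) is a normalization, since $S_n$ is unchanged when $Y$ is rescaled.

The row sums of $\tilde a$ are the numbers $h_u$, and $\sum_uh_u=0$. Hence, with $Z_u=Y_u-\mu$,
\begin{align}\label{eq:decomp}
nT_n=\mu\sum_uh_uZ_u+\sum_{u<v}\tilde a_{uv}Z_uZ_v.
\end{align}
This identity suggests the threshold. For $K=o(n)$ the quadratic term has standard deviation of order $\sqrt{n/K}$, while the available bound on a single coefficient of the linear term is $|h_u|\le\tau_d$ (Lemma \ref{lem:degree}).

\subsection{Connections to Other Normal Approximations}

The proof in \cite{cnb} uses dependency graphs. For the statistic with known variance it gives a bound containing $K^{20}$ and a constant that depends on $d$. For related statistics, Deb, Ghosal, and Sen \cite{dgs} allow degrees to grow polylogarithmically. H\"ormann and Strenger \cite{hs} prove a null limit theorem for the Azadkia--Chatterjee coefficient in metric spaces when the maximum degree is $o_P(n^{1/4})$. They also construct star-shaped laws in Hilbert space whose samples have large hubs, and these are the closest precursor of our construction. Chen \cite{haochen} studies two-sample edge counts for Gaussian data with $K=1$. The normal limit there, which also covers alternatives, assumes that the cube of the kissing number is $o(\sqrt n)$. Zhu and Chen \cite{zhuchen} give conditions on a graph for normality of edge counts under the permutation null. Quadratic forms with deterministic coefficients are studied in \cite{dejong,chaos}.

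We are not aware of an earlier lower bound for a nearest neighbor statistic that matches the upper bound in its dependence on $d$. Our upper bound adapts the monotonicity argument of Shao and Zhang \cite{shaozhang,zhang} in Stein's method, and treats studentization as a perturbation in the manner of Chen and Shao \cite{chenshao}.

\section{The Exact Rate of Normal Approximation}

We begin with the upper bound.

\begin{theorem}\label{thm:upper}
There is a constant $C_B$, depending only on $B$, such that for all $d\ge1$, all $1\le K<n$, and every law in $\cP_d(B)$,
\[
\cK(S_n)\le C_B\left(\sqrt{\tau_d}+|\mu|\,\tau_d\right)\sqrt{\frac Kn}.
\]
\end{theorem}

The proof is given in Appendix \ref{app:upper}. The next theorem is the main result of the paper.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,d_0>0$ with the following property. Suppose $d\ge d_0$ and $n\ge d_0K$. Then there is a law in $\cP_d(3)$, under which $Y$ takes two values and is independent of $X$, such that
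\begin{align}\label{eq:lower}
\P(T_n\le0)\ \ge\ \frac12+c\,\min\left\{1,\ \tau_d\sqrt{\frac Kn}\right\}.
\end{align}
In particular, $\cK(\sqrt nT_n/\tilde\sigma_n)\ge c\min\{1,\tau_d\sqrt{K/n}\}$ for every positive random variable $\tilde\sigma_n$.
\end{theorem}

Producing hubs is not enough to prove this. A large number of hubs restores normality. So does a mild imbalance of the remaining in-degrees: if typical values of $h_u$ are of order one, they contribute variance of order $n$ to \eqref{eq:decomp}, far more than $n/K$ when $K$ is large. The proof, given in Appendices \ref{app:design} and \ref{app:lower}, has three steps.

\begin{itemize}
\item[(1)] We build a \emph{wheel} from a kissing configuration of $t\le\tau_d$ vectors. Each vector carries a cluster with about $3K/4$ sample points. An observation at the center of the wheel then receives order $tK$ edges.

\item[(2)] Each cluster is a small circle, and we pair it with a parallel circle that supplies its remaining neighbors. The pair has a transitive group of isometries, which forces $h_u$ to be of order $K^{-1/2}$ on it. With about $n/(Kt^2)$ wheels, the expectation of $\sum_uh_u^2$ is $O(n/K)$, for bounded and growing $K$ alike.

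\item[(3)] We condition on the responses at the hubs. The rest of the statistic is then nearly Gaussian, with an error smaller than the target by a factor $\sqrt t$. This smoothing gives a one-term Edgeworth expansion at the origin, although the response is binary.
\end{itemize}

Since $|\mu|\le B$, and $T_n\le0$ implies $S_n\le0$, the two theorems combine as follows.

\begin{corollary}\label{cor:rate}
Fix $B\ge3$. If $d\ge d_0$ and $n\ge d_0K$, then
\[
\sup_{\cP_d(B)}\cK(S_n)\ \asymp\ \min\left\{1,\ \tau_d\sqrt{\frac Kn}\right\},
\]
with constants depending only on $B$. For arbitrary sequences $d=d_n$ and $K=K_n=o(n)$, the left side tends to zero if and only if $K\tau_d^2=o(n)$.
\end{corollary}

The last assertion needs no restriction on $d$. Indeed, if $K=o(n)$ and $K\tau_d^2/n$ stays away from zero along a subsequence, then $d\to\infty$ along it.

\begin{remark}
The covering argument for spherical codes \cite{wyner} and the Kabatiansky--Levenshtein bound \cite{kl} give
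\[
2^{(0.2075+o(1))d}\le\tau_d\le2^{(0.402+o(1))d}.
\]
So, for $K=o(n)$, uniform normality holds if $d\le1.24\log_2(n/K)$ and fails if $d\ge2.42\log_2(n/K)$. By Corollary \ref{cor:rate}, the gap between these constants is due entirely to the gap between the two bounds on $\tau_d$.
\end{remark}

\begin{remark}
The covariate law in Theorem \ref{thm:lower} is supported on circles, but this is inessential. Add independent $N(0,\lambda I_d)$ noise to the covariates. As there are no ties, the graph is unchanged with probability tending to one as $\lambda\to0$. Hence \eqref{eq:lower}, with $c/2$ in place of $c$, also holds for a law with a smooth positive density.
\end{remark}

\begin{remark}
For $Y_u\in\{0,1\}$, the quantity $nKT_n$ is the number of edges joining two points labeled $1$, minus its permutation mean. The response in Theorem \ref{thm:lower} is a multiple of such a label. Thus \eqref{eq:lower} also applies, with i.i.d.\ labels, to this within-sample edge count, which underlies the two-sample tests in \cite{schilling,zhuchen,haochen}.
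\end{remark}

\section{The Size of the Test}

An error in the distribution function at the origin need not affect a two-sided test. The next result shows that the threshold for the size is nevertheless the same.

\begin{theorem}\label{thm:size}
Fix $\alpha\in(0,1)$, and let $d=d_n$ and $K=K_n=o(n)$. Then
\[
\sup_{B\ge3}\ \limsup_{n\to\infty}\ \sup_{\cP_d(B)}\P\left(|S_n|>z_{\alpha/2}\right)=
\begin{cases}
\alpha&\text{if }K\tau_d^2=o(n),\\
1&\text{otherwise}.
\end{cases}
\]
\end{theorem}

The proof is given in Appendix \ref{app:size}. It uses the same wheels, with bounded noise that is skewed and has a larger variance at their centers. The bound $B$ is fixed before $n\to\infty$, so the noise does not degenerate with the sample size. Since $\alpha$ is arbitrary, no larger fixed critical value repairs the test beyond the threshold.

\section{Estimation under the Null and the Effect of Centering}

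The statistic $T_n$ estimates $\Var[\E[Y\mid X]]$, the numerator of the Sobol' index. It is shown in \cite{cnb} that under $H_0$ it converges at the parametric rate in every fixed dimension. The wheels also identify how this rate depends on $d$.

\begin{proposition}\label{ppn:risk}
Fix $B\ge3$. If $d\ge d_0$ and $n\ge d_0K$, then $\sup_{\cP_d(B)}\E[T_n^2]\asymp\min\{\tau_d/n,\,1/K\}$, with constants depending only on $B$.
\end{proposition}

By Theorem \ref{thm:lower}, a normal limit beyond $K\tau_d^2=o(n)$ requires a change in the numerator. The simplest change is to center the responses. Let $T_n^\circ$ and $S_n^\circ$ denote $T_n$ and $S_n$ computed from $Y_1-\bar Y,\ldots,Y_n-\bar Y$.

\begin{theorem}\label{thm:centered}
Fix $B\ge3$. For all $d\ge1$ and $1\le K<n$,
\[
\sup_{\cP_d(B)}\cK(S_n^\circ)\le C_B\sqrt{\frac{K\tau_d}{n}}.
\]
For $d=d_n$ and $K=K_n=o(n)$, the left side tends to zero if and only if $K\tau_d=o(n)$.
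\end{theorem}

Both results are proved in Appendix \ref{app:centered}. Centering thus raises the admissible kissing number from $o(\sqrt{n/K})$ to $o(n/K)$, and no further. For $S_n^\circ$ we claim sharpness only of the threshold, and not of the rate.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Throughout, $\|\cdot\|_q$ is the $L_q$ norm, and $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The letters $C,c$ denote positive constants that depend at most on $B$ and may change from line to line. They are absolute in Appendices \ref{app:design}, \ref{app:lower}, and \ref{app:tech}.

\subsection{A Berry--Esseen Bound for Perturbed Forms}\label{app:stein}

Let $Z_1,\ldots,Z_n$ be independent and centered, with variances $\sigma_u^2\ge1$ and $\|Z_u\|_8\le2B$. For a vector $b$ and a symmetric matrix $w$ with zero diagonal, consider
\begin{align}\label{eq:form}
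W=\sum_ub_uZ_u+\sum_{u<v}w_{uv}Z_uZ_v,\qquad\text{where }\E[W^2]\le1.
\end{align}
Define
\[
M_u=\sum_vw_{uv}Z_v,\quad \rho_u^2=b_u^2+\sum_vw_{uv}^2,\quad Q_u=(b_u+\tfrac12M_u)(b_u+M_u),\quad\Gamma=\sum_u\sigma_u^2Q_u.
\]
We use two standard facts. Martingale differences satisfy $\|\sum_i\xi_i\|_q^2\le C\sum_i\|\xi_i\|_q^2$ for $2\le q\le8$. Also, for a vector $x$ and a symmetric matrix $U$,
\begin{align}\label{eq:varquad}
\Var[x^\top Z+Z^\top UZ]\le C(|x|^2+\|U\|_F^2).
\end{align}
The definitions and the first fact give
\begin{align}\label{eq:rho}
\sum_u\rho_u^2\le2,\quad\rho_u\le|b_u|+\|w\|_{\op},\quad\|M_u\|_4\le C\min\{\rho_u,\|w\|_{\op}\},\quad\|W\|_4\le C.
\end{align}
With $\Sigma=\mathrm{diag}(\sigma_u^2)$, we have $\Gamma=b^\top\Sigma b+\frac32b^\top\Sigma wZ+\frac12Z^\top w\Sigma wZ$. Its mean is $\E[W^2]$, so \eqref{eq:varquad} gives
\begin{align}\label{eq:Gamma}
\|\Gamma-\E[W^2]\|_2\le C\|w\|_{\op}.
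\end{align}
Let $Z'$ be an independent copy of $Z$. For a function $F$ of $Z$, let $F^u$ be its value when $Z_u$ is replaced by $Z_u'$, and put $\nabla_uF=F-F^u$.

\begin{lemma}\label{lem:stein}
Suppose $\E[W^2]=1$, $\max_u|b_u|\le\vep$, and $\|w\|_{\op}\le\vep$. Then for every square integrable function $R$ of $Z$,
\[
\cK(W+R)\le C\vep+\E|R|+C\sum_u\rho_u\|\nabla_uR\|_{4/3}.
\]
\end{lemma}

\begin{proof}
Let $F=W+R$ and $G_u=(Z_u-Z_u')(b_u+\frac12M_u)$. Then $\sum_u\E[G_u\mid Z]=W$, and exchanging $Z_u$ with $Z_u'$ changes the signs of $G_u$ and $\nabla_uF$.

Fix $z$, and let $f$ be the bounded solution of $f'(x)-xf(x)=\one\{x\le z\}-\Phi(z)$. By \cite[Lemma 2.3]{cgs}, the functions $f$, $f'$, and $xf(x)$ are bounded by $1$ in absolute value, and $xf(x)$ is increasing. Thus $f'=\phi_1-\phi_2$, where each $\phi_i$ is nondecreasing and $|\phi_i|\le1$. By exchangeability, $\E[Wf(F)]=\frac12\sum_u\E[G_u(f(F)-f(F^u))]$. Therefore
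\begin{align*}
\P(F\le z)-\Phi(z)={}&\E\Big[f'(F)\Big(1-\frac12\sum_uG_u\nabla_uF\Big)\Big]-\E[Rf(F)]\\
&+\frac12\sum_u\E\Big[G_u\int_{F^u}^F(f'(F)-f'(y))\,\mathrm dy\Big].
\end{align*}
For $i=1,2$, monotonicity gives
\[
0\le\int_{F^u}^F(\phi_i(F)-\phi_i(y))\,\mathrm dy\le(\nabla_uF)\,(\phi_i(F)-\phi_i(F^u)).
\]
By exchangeability, the right side multiplied by $|G_u|$ has expectation $2\E[|G_u|(\nabla_uF)\phi_i(F)]$. Summing over $u$ and $i$,
\begin{align}\label{eq:steinbound}
\cK(F)\le\E\Big|1-\frac12\sum_uG_u\nabla_uF\Big|+2\,\E\Big|\sum_u|G_u|\nabla_uF\Big|+\E|R|.
\end{align}
Since $\|G_u\|_4\le C\rho_u$, replacing $\nabla_uF$ by $\nabla_uW=(Z_u-Z_u')(b_u+M_u)$ costs at most $C\sum_u\rho_u\|\nabla_uR\|_{4/3}$. Next,
\[
\frac12\sum_uG_u\nabla_uW=\Gamma+\sum_u\psi_uQ_u,\qquad\sum_u|G_u|\nabla_uW=\sum_u\psi_u^*Q_u^*,
\]
where $\psi_u=\frac12(Z_u-Z_u')^2-\sigma_u^2$, $\psi_u^*=|Z_u-Z_u'|(Z_u-Z_u')$, and $Q_u^*=|b_u+\frac12M_u|(b_u+M_u)$.

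The variable $\psi_u$ is centered and independent of $Q_u$, and $\E[\psi_u^2Q_u^2]\le C\rho_u^4$. For $u\ne v$, let $Q_{u,v}$ be $Q_u$ with $Z_v$ set to zero. Then $\|Q_u-Q_{u,v}\|_2\le C|w_{uv}|\rho_u$. Terms that contain $Q_{u,v}$ or $Q_{v,u}$ have mean zero, so
\[
|\E[\psi_uQ_u\psi_vQ_v]|=|\E[\psi_u(Q_u-Q_{u,v})\,\psi_v(Q_v-Q_{v,u})]|\le Cw_{uv}^2\rho_u\rho_v.
\]
By \eqref{eq:rho}, $\|\sum_u\psi_uQ_u\|_2\le C\vep$. The same bounds hold for $\psi_u^*$ and $Q_u^*$. Together with \eqref{eq:Gamma} and \eqref{eq:steinbound}, this proves the lemma.
\end{proof}

\subsection{Bounds on the Coefficients}\label{app:coef}

We now condition on $\sX_n$. Suppose $\max_u\bar d_u\le DK$; by Lemma \ref{lem:degree} we can always take $D=\tau_d$. The matrix $A$ has row sums $K$ and column sums at most $DK$, so $\|A\|_{\op}\le K\sqrt D$. Also $\sum_u\bar d_u=nK$, $\sum_{u<v}a_{uv}=n$, and $Ka_{uv}\in\{0,1,2\}$. It follows that
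\begin{align}\label{eq:coef}
\begin{gathered}
|h_u|\le D,\qquad|h|^2\le Dn,\qquad\|\tilde a\|_{\op}\le4\sqrt D,\qquad\sum_va_{uv}^2\le\frac{4D}K,\\
\frac nK\le\sum_{u<v}a_{uv}^2\le\frac{2n}K,\qquad\sum_{u<v}\tilde a_{uv}^2\le\sum_{u<v}a_{uv}^2,\qquad\sum_{u<v}|\tilde a_{uv}^2-a_{uv}^2|\le12.
\end{gathered}
\end{align}
Let $\sigma_u^2=\Var[Y_u\mid X_u]$. By \eqref{eq:decomp}, if $n\ge24K$, then
\begin{align}\label{eq:s}
s^2:=\Var[nT_n\mid\sX_n]=\mu^2\sum_uh_u^2\sigma_u^2+\sum_{u<v}\tilde a_{uv}^2\sigma_u^2\sigma_v^2\ \ge\ \mu^2|h|^2+\frac n{2K}.
\end{align}
Thus $W=nT_n/s$ has the form \eqref{eq:form}, with $b=\mu h/s$ and $w=\tilde a/s$. Moreover,
\begin{align}\label{eq:bw}
\|w\|_{\op}\le6\delta,\quad\max_u|b_u|\le2\vep,\qquad\text{where}\quad\delta=\sqrt{\frac{DK}n},\quad\vep=\delta+|\mu|D\sqrt{\frac Kn}.
\end{align}

\subsection{Completing the Proof}\label{app:student}

Take $D=\tau_d$. We may assume $n\ge24K$ and $\vep\le1$, since otherwise the claim is trivial. Define
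\[
V=\frac{n\hat\sigma_n^2}{s^2},\qquad V_0=\frac1{s^2}\Big(\mu^2\sum_uh_u^2Z_u^2+\sum_{u<v}a_{uv}^2Z_u^2Z_v^2\Big).
\]
Since $\|\bar Z\|_8\le Cn^{-1/2}$, H\"older's inequality applied to each term of \eqref{eq:sigmahat} gives
\begin{align}\label{eq:plugin}
s^2\|V-V_0\|_2\le\frac{C}{\sqrt n}\cdot\frac nK+C\Big(\frac{|\mu|}{\sqrt n}+\frac1n\Big)|h|^2.
\end{align}
This bound does not use $\vep\le1$. By \eqref{eq:coef} and \eqref{eq:s}, $|\mu||h|/s\le1$ and $|h|/(s\sqrt n)\le\sqrt2\delta$. Hence $\|V-V_0\|_2\le C\delta$.

By \eqref{eq:coef}, $|\E[V_0]-1|\le C/s^2\le C\delta^2$. The numbers $b_u^2+s^{-2}\sum_va_{uv}^2$ are at most $C\vep^2$, and their sum is at most $9$. So the Efron--Stein inequality gives
\[
\Var[V_0]\le C\sum_u\Big(b_u^2+s^{-2}\sum_va_{uv}^2\Big)^2\le C\vep^2.
\]
Finally, $V$ is a polynomial of degree at most four in $Z$, so its Hoeffding decomposition has no terms of order above four. We conclude that
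\begin{align}\label{eq:V}
\|V-1\|_2\le C\vep,\qquad\sum_u\|\nabla_uV\|_2^2\le8\Var[V]\le C\vep^2.
\end{align}

Let $\chi(x)=\max\{x,\frac12\}^{-1/2}$, which is bounded and Lipschitz, and let $R=W(\chi(V)-1)$. Then $S_n=W+R$ outside the event $\{V<\frac12\}$, which has probability at most $C\vep^2$. Also $\E|R|\le C\vep$. From $\nabla_uR=(\nabla_uW)(\chi(V)-1)+W^u\nabla_u\chi(V)$, together with \eqref{eq:rho} and \eqref{eq:V},
\[
\|\nabla_uR\|_{4/3}\le C\rho_u\vep+C\|\nabla_uV\|_2.
\]
By the Cauchy--Schwarz inequality, $\sum_u\rho_u\|\nabla_uR\|_{4/3}\le C\vep$. Lemma \ref{lem:stein} now bounds the conditional Kolmogorov distance by $C\vep$. Averaging over $\sX_n$ completes the proof. \hfill$\Box$

\section{Construction of the Covariate Law}\label{app:design}

Let $d\ge3$. The construction has integer parameters $t$ and $L\ge1$, and a real parameter $m$, subject to
\begin{align}\label{eq:params}
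40\le t\le\tau_d,\qquad LtK\le n/4,\qquad0<m\le LK/100.
\end{align}
Choose unit vectors $e_1,\ldots,e_t$ and $\gamma\in(0,\frac14)$ with $|e_i-e_j|\ge1+2\gamma$ for $i\ne j$. Fix a three-dimensional subspace of $\R^d$. Inside it, choose planes $\Pi_0,\Pi_1,\ldots,\Pi_t$ with $\Pi_j\perp e_j$ for $j\ge1$. A \emph{wheel} consists of the following circles, all of radius $r=\gamma/5$:
\begin{itemize}
\item the \emph{central circle}, with center $0$, parallel to $\Pi_0$;
\item for $1\le j\le t$, an \emph{inner circle} with center $e_j$ and an \emph{outer circle} with center $(2+\gamma)e_j$, both parallel to $\Pi_j$. Their union is the $j$th \emph{spoke}.
\end{itemize}
Take $L$ wheels, translated by $100\ell e_1$ for $\ell=1,\ldots,L$. Add one \emph{background circle} of radius $r$, with center $0$, parallel to $\Pi_0$. The law of $X$ is uniform on each circle. Each central circle has mass $m/(nL)$, and each inner or outer circle has mass $3K/(4n)$. The background circle has the remaining mass, which is at least $\frac12$.

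Let $\cH$ be the set of indices $u$ such that $X_u$ lies on a central circle, so that $|\cH|\sim\Bin(n,m/n)$. Let $\cH^*=\{u\in\cH:h_u\ge t/40\}$.

\begin{proposition}\label{ppn:design}
This law satisfies Assumption \ref{as:class}(1), and the following hold:
\begin{enumerate}
\item[(a)] $\max_u\bar d_u\le3tK$ almost surely.
\item[(b)] $\E|h|^2\le C\left(n/K+(m+L)t^2\right)$.
\item[(c)] $\E|\cH\setminus\cH^*|\le m\left(\dfrac{10m}{LK}+\dfrac{400}t\right)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider a circle with center $o$, parallel to $\Pi_j$. On this circle the map $y\mapsto|y-x|$ is at most two-to-one, unless $x\in o+\Pi_j^\perp$. Any two of our planes share a line, so each of our circles meets $o+\Pi_j^\perp$ in at most two points. This proves Assumption \ref{as:class}(1).

The centers of two circles in different spokes are at distance at least $1+2\gamma$. For an inner and an outer circle this follows from $|e_i-(2+\gamma)e_j|^2\ge3$. Since $4r<\gamma$, the support is ordered by distance as follows.
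\begin{itemize}
\item From a point of an inner circle: its own circle, then the central circle of its wheel, then the outer circle of its spoke, then everything else.
\item From a point of an outer circle: its own spoke, then everything else.
\item From a point of the background circle: that circle, then everything else.
\end{itemize}

\emph{Proof of (a).} We count how many points of the support can be seen from $X_u$ at pairwise angles above $60^\circ$. The circle containing $X_u$ is planar, so it contributes at most five. Every other circle of the same wheel has angular diameter below $60^\circ$ and contributes at most one. The rest of the support lies in two cones of angular diameter below $60^\circ$ around $\pm e_1$, and contributes at most two. The total is at most $2t+7\le3t$, and Lemma \ref{lem:degree} applies. The same argument applies to any subsample.

\emph{Proof of (b).} Call the spokes and the background circle \emph{cells}. A cell is \emph{full} if it contains more than $K$ sample points. A sample point is \emph{stray} if it is not in a full cell. Every cell has mass at least $3K/(2n)$. By the Chernoff bound, the number $n_s$ of stray points satisfies
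\[
\E[n_s]\le m+(Lt+1)Ke^{-K/12}\le m+CLt.
\]
For $X_u$ in a full cell, let $d_u^0$ be its in-degree in the $K$-NN graph of the points of that cell alone. For a stray point, put $d_u^0=K$.

Each cell has a transitive group of isometries preserving its uniform law. For a spoke it is generated by the rotations of $\Pi_j$ and the reflection that exchanges the two circles. Conditioning on which points fall in which cell, Lemma \ref{lem:homog} gives
\begin{align}\label{eq:d0}
\E\sum_u(d_u^0-K)^2\le CKn.
\end{align}
By the ordering above, a point of a full cell has the same neighbors in the whole sample as in its cell, except that some may be replaced by points of $\cH$. By (a), there are at most $3tK|\cH|$ replacements. Hence $\sum_u|\bar d_u-d_u^0|\le6tK|\cH|+2Kn_s$. Each term of this sum is at most $3tK$, so
\[
\E\sum_u(\bar d_u-d_u^0)^2\le CK^2t^2(m+L).
\]
Combining this with \eqref{eq:d0} and dividing by $K^2$ proves (b).

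\emph{Proof of (c).} Condition on $X_1$ lying on a given central circle. By Markov's inequality, this circle contains more than $K/10$ other sample points with probability at most $10m/(LK)$. Let $N_j$ be the number of sample points on the $j$th inner circle of the wheel, and let $k=\lceil9K/10\rceil$. Outside the exceptional event, $N_j\le k$ implies that all $N_j$ points have an edge to $1$. Thus, outside that event,
\[
\bar d_1\ge\sum_{j=1}^t\xi_j,\qquad\text{where }\xi_j=N_j\one\{N_j\le k\}.
\]
With $q=3K/(4n)$, Markov's inequality gives
\[
\E[\xi_j]=(n-1)q\,\P\left(\Bin(n-2,q)<k\right)\ge\frac{(n-1)q}6\ge\frac K{10}.
\]
Now $\xi_j=\min\{N_j,k\}-k\one\{N_j>k\}$ is a difference of two nondecreasing functions of $N_j$ with values in $[0,K]$. Multinomial counts are negatively associated \cite{na}, so nondecreasing functions of distinct counts have nonpositive covariance. Hence $\Var[\sum_j\xi_j]\le tK^2$, and $\P(\sum_j\xi_j<tK/20)\le400/t$. Outside the two exceptional events, $h_1\ge t/20-1\ge t/40$. This proves (c).
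\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $Y$ be independent of $X$, equal to $\frac52$ with probability $\frac15$ and to $0$ otherwise. Then
\[
\mu=\tfrac12,\qquad\E[Z_u^2]=1,\qquad\E[Z_u^3]=\tfrac32,\qquad|Z_u|\le2.
\]
Let $t\ge8000$ be an integer with $t\le\tau_d$ and $\theta:=t\sqrt{K/n}\le1$. We use the notation of Appendix \ref{app:coef} with $D=3t$. By \eqref{eq:bw},
\begin{align}\label{eq:scales}
\max_u|b_u|\le C\theta,\qquad\|w\|_{\op}\le6\delta,\qquad\delta=\theta\sqrt{3/t}.
\end{align}

\subsection{An Expansion at the Origin}

\begin{lemma}\label{lem:edgeworth}
Fix $\Lambda\ge1$, and suppose $\sX_n$ satisfies $\max_u\bar d_u\le3tK$ and $s^2\le\Lambda n/K$. Let $J=\{u:h_u>\sqrt t\}$ and $\kappa=\frac32\sum_{u\in J}b_u^3$. Then
\[
\left|\P(T_n\le0\mid\sX_n)-\frac12-\frac{\kappa}{6\sqrt{2\pi}}\right|\le C_\Lambda(\delta+\theta^2),
\]
where $C_\Lambda$ depends only on $\Lambda$.
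\end{lemma}

\begin{proof}
All probabilities are conditional on $\sX_n$. Note that $0\le\kappa\le C\theta$. Write $W=W_1+W_2$, where $W_1$ collects the terms of \eqref{eq:form} whose indices all lie in $J$. Let $v_i=\E[W_i^2]$, so that $v_1+v_2=1$. Since $|J|\le n/\sqrt t\le n/2$, at least $nK/2$ edges start outside $J$. As $n/K\ge t^2$, \eqref{eq:coef} gives
\[
v_2\ge\frac{n/(2K)-12}{s^2}\ge\frac1{4\Lambda}.
\]

\emph{Step 1: Smoothing.} Given $(Z_v)_{v\in J}$, the variable $W_2$ is a linear plus quadratic form in $(Z_u)_{u\notin J}$. Its matrix is a submatrix of $w$, and its linear coefficients are $b_u'=b_u+\sum_{v\in J}w_{uv}Z_v$. For $u\notin J$ we have $|h_u|\le\sqrt t$ and $\sum_v|\tilde a_{uv}|\le h_u+4$. Hence $|b_u'|\le C\sqrt t/s\le C\delta$.

The conditional variance $V_2$ of $W_2$ equals $|b'|^2$ plus a constant. It has mean $v_2$, and $\|V_2-v_2\|_2\le C\delta$ by \eqref{eq:varquad}. In particular, $V_2\ge v_2/2$ except with probability $O_\Lambda(\delta^2)$. On this event, apply Lemma \ref{lem:stein} conditionally to $W_2/\sqrt{V_2}$, with $R=0$. The conditional probability of $\{W\le0\}$ is then
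\[
\Phi(-W_1/\sqrt{V_2})+O_\Lambda(\delta)=\Phi(-W_1/\sqrt{v_2})+O_\Lambda(\delta+|V_2-v_2|).
\]
Writing $\Psi(x)=\Phi(-x/\sqrt{v_2})$, we obtain
\begin{align}\label{eq:smooth}
\P(W\le0)=\E[\Psi(W_1)]+O_\Lambda(\delta).
\end{align}
The first seven derivatives of $\Psi$ are bounded in terms of $\Lambda$.

\emph{Step 2: A second-order Stein identity.} Let $M_u,\rho_u,Q_u,\Gamma$ be the quantities of Appendix \ref{app:stein} for the form $W_1$. All sums in this step are over $u\in J$. Write $W_1=W_{1,u}+Z_u(b_u+M_u)$, where $W_{1,u}$ does not involve $Z_u$. Let $g$ have bounded derivatives of orders one to three. Taylor expansion in $Z_u$ gives
\begin{align*}
\E[W_1g(W_1)]&=\sum_u\E\left[Z_u(b_u+\tfrac12M_u)g(W_1)\right]\\
&=\sum_u\E[Q_ug'(W_{1,u})]+\frac34\sum_u\E[Q_u(b_u+M_u)g''(W_{1,u})]+O\Big(\sum_u\rho_u^4\Big).
\end{align*}
Replacing $W_{1,u}$ by $W_1$ changes each summand by $O(\rho_u^4)$. In the first sum this uses $\E[Z_u]=0$. By \eqref{eq:rho}, \eqref{eq:Gamma}, and \eqref{eq:scales},
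\[
\sum_u\rho_u^4\le C\theta^2,\qquad\Big\|\sum_uQ_u-v_1\Big\|_2\le C\delta,\qquad\E|Q_u(b_u+M_u)-b_u^3|\le C\delta\rho_u^2.
\]
Therefore
\begin{align}\label{eq:second}
\E[W_1g(W_1)]=v_1\E[g'(W_1)]+\frac\kappa2\E[g''(W_1)]+O(\delta+\theta^2),
\end{align}
with a constant depending only on the bounds for $g',g'',g'''$.

\emph{Step 3: Interpolation.} Let $N$ be an independent standard normal variable, and put $\Xi_\lambda=\sqrt\lambda W_1+\sqrt{(1-\lambda)v_1}\,N$ for $0\le\lambda\le1$. Let $\psi$ be either $\Psi$ or $\Psi'''$. Apply Gaussian integration by parts, and then \eqref{eq:second} with $g(x)=\lambda^{-1/2}\E[\psi'(\sqrt\lambda x+\sqrt{(1-\lambda)v_1}N)]$. Uniformly in $\lambda\in(0,1)$,
\begin{align*}
\frac{\mathrm d}{\mathrm d\lambda}\E[\psi(\Xi_\lambda)]&=\frac1{2\sqrt\lambda}\E[W_1\psi'(\Xi_\lambda)]-\frac{v_1}2\E[\psi''(\Xi_\lambda)]\\
&=\frac{\kappa\sqrt\lambda}4\E[\psi'''(\Xi_\lambda)]+O_\Lambda(\delta+\theta^2).
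\end{align*}
The choice $\psi=\Psi'''$ shows that $\E[\Psi'''(\Xi_\lambda)]=\E[\Psi'''(\Xi_0)]+O_\Lambda(\theta)$. The choice $\psi=\Psi$ then gives
\[
\E[\Psi(W_1)]=\E[\Psi(\Xi_0)]+\frac\kappa6\E[\Psi'''(\Xi_0)]+O_\Lambda(\delta+\theta^2).
\]
Since $v_1+v_2=1$, we have $\E[\Psi(x+\Xi_0)]=\Phi(-x)$ for all $x$. Hence $\E[\Psi(\Xi_0)]=\frac12$ and $\E[\Psi'''(\Xi_0)]=1/\sqrt{2\pi}$. The lemma follows from \eqref{eq:smooth}.
\end{proof}

\subsection{Completing the Proof}

Use the law of Appendix \ref{app:design} with $L=\lceil\theta^{-2}\rceil$ and $m=L/100$. Then $Lt^2\le2n/K$, so \eqref{eq:params} holds, and the joint law lies in $\cP_d(3)$. By \eqref{eq:s} and Proposition \ref{ppn:design}(b), $\E[s^2]\le C_1n/K$ for an absolute constant $C_1\ge1$.

Suppose $\theta$ is small enough that $m\ge160$. Markov's inequality, Chebyshev's inequality, and Proposition \ref{ppn:design}(c) give
\[
\P(s^2>10C_1n/K)\le0.1,\qquad\P(|\cH|<3m/4)\le0.1,\qquad\P(|\cH\setminus\cH^*|>m/2)\le0.3.
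\]
So, with probability at least $\frac12$, both $s^2\le10C_1n/K$ and $|\cH^*|\ge m/4$. Since $t/40>\sqrt t$, we have $\cH^*\subseteq J$, and on this event
\[
\kappa\ge c\,mt^3(K/n)^{3/2}=c\,m\theta^3\ge c\,\theta/100.
\]

Let $\Lambda\ge10C_1$. On $\{s^2\le\Lambda n/K\}$ we apply Lemma \ref{lem:edgeworth}, recalling that $\kappa\ge0$ always. The complement has probability at most $C_1/\Lambda$. There, Lemma \ref{lem:stein} and \eqref{eq:scales} give $|\P(T_n\le0\mid\sX_n)-\frac12|\le C\theta$. Averaging over $\sX_n$, we find absolute constants $c_2,C_2>0$ such that
\[
\P(T_n\le0)-\frac12\ge\theta\left(c_2-\frac{C_2}\Lambda-C_\Lambda\left(\sqrt{3/t}+\theta\right)\right).
\]
Fix $\Lambda$ with $C_2/\Lambda\le c_2/4$. Then fix $t_0\ge8000$ and $\theta_0\le1/200$ so that the right side is at least $c_2\theta/2$ whenever $t\ge t_0$ and $\theta\le\theta_0$.

Finally, take $t=\min\{\tau_d,\lfloor\theta_0\sqrt{n/K}\rfloor\}$. Since $\tau_d\ge2d$, we have $t\ge t_0$ as soon as $d$ and $n/K$ are at least a suitable absolute constant $d_0$. Moreover $\min\{\tau_d\sqrt{K/n},\theta_0/2\}\le\theta\le\theta_0$. This proves \eqref{eq:lower}. \hfill$\Box$

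\section{Proof of Theorem \ref{thm:size}}\label{app:size}

The first case follows from Theorem \ref{thm:upper}. In the second case there is a constant $\theta>0$ such that $\tau_d\ge\theta\sqrt{n/K}$ along a subsequence. We work along this subsequence and put $t=\lfloor\theta\sqrt{n/K}\rfloor$. Then $t\to\infty$ and $tK/n\to0$.

Fix an integer $m\ge10$, and use the law of Appendix \ref{app:design} with $L=m^3$. Condition \eqref{eq:params} holds for large $n$. Let $\zeta$ be a standardized Bernoulli$(m^{-2})$ variable independent of $X$. It takes the value $-\varrho$, where $\varrho=(m^2-1)^{-1/2}$, with probability $1-m^{-2}$. For a constant $\beta\ge1$ to be chosen, set
\[
Y=\begin{cases}1+\beta\zeta&\text{if $X$ lies on a central circle},\\1+\zeta&\text{otherwise}.\end{cases}
\]
This law lies in $\cP_d(B)$ for some $B$ depending only on $m$ and $\beta$.

By Proposition \ref{ppn:design}(b), $\E|h|^2+2n/K\le C_3t^2$, where $C_3$ depends on $m$ and $\theta$ but not on $\beta$. We split $nT_n$ and $s^2V_0$ according to whether a term has an index in $\cH$.
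\begin{itemize}
\item The terms of \eqref{eq:decomp} with no index in $\cH$ have a sum with second moment at most $C_3t^2$. The corresponding terms of $s^2V_0$ have total expectation at most $C_3t^2$.
\item For the terms indexed by a pair that meets $\cH$, the same two quantities are at most $48\beta^4mt=o(t^2)$, by \eqref{eq:coef} with $D=3t$.
\end{itemize}
In addition, $\E|n\hat\sigma_n^2-s^2V_0|=o(t^2)$ by \eqref{eq:plugin}. Put $C_4=2\sqrt{mC_3}$. By Markov's inequality, with probability at least $1-2/m-o(1)$,
\begin{align}\label{eq:dominate}
\Big|nT_n-\sum_{u\in\cH}h_uZ_u\Big|\le C_4t,\qquad\Big|n\hat\sigma_n^2-\sum_{u\in\cH}h_u^2Z_u^2\Big|\le C_4^2t^2.
\end{align}

Consider also the events $|\cH|\ge m/2$, $\cH=\cH^*$, and $Z_u=-\beta\varrho$ for all $u\in\cH$. They fail with probabilities at most $4/m$, $10/m+o(1)$, and $1/m$, respectively. Suppose that they hold, together with \eqref{eq:dominate}, and let $H=\sum_{u\in\cH}h_u$. Then $t/40\le h_u\le3t$ on $\cH$, and $H\ge mt/80$.

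Choose $\beta$ with $\beta\varrho\ge80C_4$, so that $C_4t\le\frac12\beta\varrho h_u$ for every $u\in\cH$. Then \eqref{eq:dominate} gives
\[
|nT_n|\ge\tfrac12\beta\varrho H,\qquad0<n\hat\sigma_n^2\le2\beta^2\varrho^2\sum_{u\in\cH}h_u^2\le6\beta^2\varrho^2tH.
\]
Hence $S_n^2\ge H/(24t)\ge m/1920$. For $m>1920z_{\alpha/2}^2$, the test therefore rejects with probability at least $1-17/m-o(1)$. Letting $m\to\infty$ completes the proof. \hfill$\Box$

\section{Proofs of Proposition \ref{ppn:risk} and Theorem \ref{thm:centered}}\label{app:centered}

\subsection{Proof of Proposition \ref{ppn:risk}}

We have $\E[T_n^2]=\E[s^2]/n^2$. Taking $D=\min\{\tau_d,n/K\}$ in \eqref{eq:coef} gives $s^2\le CDn$, which is the upper bound.

For the lower bound, use the law of Appendix \ref{app:design} with
\[
t=\min\{\tau_d,\lfloor n/(4K)\rfloor\},\qquad L=\lfloor n/(4Kt)\rfloor,\qquad m=LK/100.
\]
By the choice of $d_0$, $t\ge8000$. Also $m\ge n/(800t)$, and $\E|\cH^*|\ge m/2$ by Proposition \ref{ppn:design}(c). Hence
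\begin{align}\label{eq:manyhubs}
\E|h|^2\ge\frac m2\Big(\frac t{40}\Big)^2\ge c\,n\min\{\tau_d,n/K\}.
\end{align}
With the response of Appendix \ref{app:lower}, \eqref{eq:s} gives $s^2\ge|h|^2/4$, and the claim follows. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:centered}}

Since $Y_u-\bar Y=Z_u-\bar Z$, the statistic does not involve $\mu$. Define $s$, $W$, and $V_0$ as in Appendix \ref{app:upper}, with $D=\tau_d$ and with $\mu$ replaced by $0$, so that $\vep=\delta$. Applying \eqref{eq:decomp} with $-\bar Z$ in place of $\mu$ gives
\[
S_n^\circ=\frac{W+R_0}{\sqrt{V^\circ}},\qquad R_0=-\frac{\bar Z}s\sum_uh_uZ_u,\qquad V^\circ=\frac1{s^2}\sum_{u<v}a_{uv}^2(Z_u-\bar Z)^2(Z_v-\bar Z)^2.
\]

For the upper bound, condition on $\sX_n$ and assume again that $n\ge24K$ and $\delta\le1$. The proof of \eqref{eq:V} applies to $V^\circ$, with the terms containing $h$ omitted. Also $\|R_0\|_4\le C|h|/(s\sqrt n)\le C\delta$. As $R_0$ has degree two, $\sum_u\|\nabla_uR_0\|_2^2\le4\Var[R_0]\le C\delta^2$. So $R=W(\chi(V^\circ)-1)+R_0\chi(V^\circ)$ satisfies $\E|R|\le C\delta$ and
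\[
\|\nabla_uR\|_{4/3}\le C\left(\rho_u\delta+\|\nabla_uV^\circ\|_2+\|\nabla_uR_0\|_2\right).
\]
Since $S_n^\circ=W+R$ on $\{V^\circ\ge\frac12\}$, Lemma \ref{lem:stein} gives $\cK(S_n^\circ)\le C\delta$, as in Appendix \ref{app:student}.

For the converse, suppose $K=o(n)$ and $K\tau_d/n\ge\theta$ along a subsequence, for some $\theta\in(0,1]$. Use the covariate law behind \eqref{eq:manyhubs}, so that $\E|h|^2\ge c\theta n^2/K$. Let $Y$ be an independent uniform sign. Then $(Z_u-\bar Z)^2=1+O(|\bar Z|)$ uniformly in $u$, so $V^\circ\to1$ in probability, by \eqref{eq:coef}.

Let $P=I-\one\one^\top/n$ and $U=P\tilde aP$, so that $nT_n^\circ=\frac12Z^\top UZ$. Since $\tilde a\one=h$ and $\one^\top h=0$, the matrix $U$ has trace zero, and
\[
\|U\|_F^2=\|\tilde a\|_F^2-\frac{2|h|^2}n=2s^2-\frac{2|h|^2}n.
\]
Consequently $\E[(nT_n^\circ)^2\mid\sX_n]\le\frac12\|U\|_F^2=s^2-|h|^2/n$. As $s^2\le2n/K$,
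\[
\E\left[(nT_n^\circ/s)^2\right]\le1-\frac{K\,\E|h|^2}{2n^2}\le1-\frac{c\theta}2.
\]
If $S_n^\circ$ converged in law to $N(0,1)$ along the subsequence, then so would $nT_n^\circ/s$. This contradicts Fatou's lemma. \hfill$\Box$

\section{Technical Lemmas}\label{app:tech}

The first lemma is a version of a classical bound (see \cite{mttv}). We include the proof because we need strict angles.

\begin{lemma}\label{lem:degree}
Suppose the sample points are distinct and there are no distance ties. For every $u$, there are at least $\bar d_u/K$ sample points whose directions from $X_u$ make pairwise angles greater than $60^\circ$. In particular, $\bar d_u\le K\tau_d$.
\end{lemma}

\begin{proof}
Translate so that $X_u=0$, and list the vertices with an edge to $u$. Select the listed vertex $v$ with $|X_v|$ largest. Delete $v$ from the list, together with every listed $v'$ whose angle with $X_v$ is at most $60^\circ$. Such a $v'$ satisfies
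\[
|X_v-X_{v'}|^2\le|X_v|^2+|X_{v'}|^2-|X_v||X_{v'}|<|X_v|^2.
\]
Since $v\to u$, there are at most $K-1$ such vertices. Repeat until the list is empty. Each round deletes at most $K$ vertices, and the selected vertices have pairwise angles greater than $60^\circ$.
\end{proof}

The second lemma shows that the $K$-NN graph of a homogeneous law is nearly regular, with a constant that does not depend on the dimension.

\begin{lemma}\label{lem:homog}
Let $X_1,\ldots,X_N$ be i.i.d.\ with law $\nu$, where $N>K$. Suppose there is a continuous function $F$ with $F(0)=0$ such that $\nu\{y:|y-x|\le r\}=F(r)$ for all $r\ge0$ and all $x$ in the support of $\nu$. Then the in-degree of vertex $1$ in the $K$-NN graph satisfies $\E[(\bar d_1-K)^2]\le CK$.
\end{lemma}

\begin{proof}
The case $N=2$ is trivial, so let $N\ge3$. The variables $x_v=(N-1)F(|X_v-X_1|)$, $v\ge2$, are independent and uniform on $[0,N-1]$. Hence $d'=\#\{v:x_v\le K\}$ is binomial with mean $K$, and $\E[(d'-K)^2]\le K$. Let $I_v$ indicate that exactly one of the events $\{v\to1\}$ and $\{x_v\le K\}$ occurs. Then $|\bar d_1-d'|\le\sum_vI_v$.

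Consider the ball with center $X_v$ and radius $|X_v-X_1|$. By assumption its mass is $x_v/(N-1)$. We have $v\to1$ exactly when it contains fewer than $K$ sample points other than $X_1$ and $X_v$. So $I_v=1$ forces this count to differ from $x_v$ by at least $|x_v-K|$.

Fix $v'\notin\{1,v\}$. Given $X_1,X_v,X_{v'}$, the count is within $1$ of a binomial variable whose mean lies in $[x_v-2,x_v]$. By Bernstein's inequality,
\[
\E[I_v\mid X_1,X_v,X_{v'}]\le\psi(x_v)^2,\qquad\text{where }\psi(x)=C\exp\Big(-\frac{c(x-K)^2}{x+K}\Big).
\]
Since $\int_0^\infty\psi\le C\sqrt K$, we get $\E[I_v]\le\E[\psi(x_v)]\le C\sqrt K/(N-1)$. By the conditional Cauchy--Schwarz inequality,
\[
\E[I_vI_{v'}]\le\E[\psi(x_v)\psi(x_{v'})]\le\frac{CK}{(N-1)^2}.
\]
Therefore $\E[(\sum_vI_v)^2]\le CK$, which proves the lemma.
\end{proof}

\end{document}
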